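# A Square-Root Law for Linear Attention: Optimal Feature Dimension for Arbitrary Query and Key Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilling softmax attention into linear attention requires a choice of feature dimension. Known guarantees for arbitrary inputs become exponential in the head dimension $d$ once the logits are large. We show that the worst-case feature dimension is governed by the mutual information $I$ between a query and the key it attends to. For arbitrary query and key distributions with logits bounded by $R$, we construct positive features that approximate normalized attention to mean total variation error $\varepsilon$. Their number is $\exp(O(\sqrt{dI\log R/\varepsilon}))$ in a broad parameter range, and in that range we prove a matching lower bound for all feature maps, including signed ones. In the upper bound, $d$ can be replaced by the degrees of freedom of the logits. The same argument gives a sharp inequality: Wyner's common information of an attention head is at most $\sqrt{dJ}$, where $J$ is its mean logit gap.

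## 1 Introduction

Linear attention replaces the exponential kernel of a Transformer by an inner product of $M$ features, so that its cost is linear in the sequence length (Katharopoulos et al., 2020; Choromanski et al., 2021). Nishikawa, Higuchi and Suzuki (2025) proposed to choose $M$ for each layer from the distribution of its queries and keys. Building on Bach (2017), they showed that the statistical *degrees of freedom* (DoF) of the exponential kernel control a sufficient number of positive random features.

Their guarantee concerns the unnormalized kernel. Its DoF can change under the rescaling $(q,k)\mapsto(tq,k/t)$, which leaves attention unchanged, and their analysis gives no lower bound for attention itself. The question behind their method therefore remains:

> *With no model for the queries and keys, how many features does an attention head need?*

We answer this question in the minimax sense. The relevant statistic is the mutual information $I$ of the head, which for an attention matrix is the entropy of the average row minus the average entropy of a row. Over heads with dimension $d$, logits bounded by $R$ and mutual information at most $I$, the worst-case feature dimension at error $\varepsilon$ satisfies
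$$
\log M\asymp\sqrt{\frac{I}{\varepsilon}\cdot d\log R}
$$
in the range stated in Corollary 4. The exponent is the geometric mean of $I/\varepsilon$ and the covering exponent $d\log R$.

Our contributions are the following.

- We bound the *common information* of a head by its dimension, mutual information and mean logit gap (Theorem 1).
- We construct *positive random features* that attain the square-root law for arbitrary input distributions and adapt to the DoF of the logits (Theorem 2).
- We prove that *no feature map does better* in the worst case, whether it is random or learned, positive or signed (Theorem 3).

**Other related works.** The closest distribution-free result is that of Sui, Zhang and Tang (2026). They bound the rank of normalized attention by $C_d(1+\kappa/\varepsilon^2)^{d/2}$, where $\kappa$ is an invariant size of the logits, and show that the power $d/2$ is sharp. Their error is a maximum over queries, while ours is an average. Bounds from polynomial expansions (Alman and Song, 2023) and standard positive random features also have exponents at least linear in $d$ when $R\ge d^2$. These bounds do not use the entropy of attention, whose empirical relevance was noted by Zhang et al. (2024). Opazo (2026) proves exponential lower bounds for nonnegative kernels on worst-case short sequences. Chen et al. (2026) study the memory of attention data structures under bounded similarities.

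Common information is due to Wyner (1975), and its relation to nonnegative rank is well established (Braun et al., 2017; Yu and Tan, 2022). For Gaussian vectors it is determined by the canonical correlations (see Sula and Gastpar, 2019). Li and El Gamal (2017) bound it by mutual information plus a constant for log-concave pairs of scalars.

Our construction is a form of Eldan's stochastic localization (Eldan, 2018), viewed as a Gaussian channel as in El Alaoui and Montanari (2021). Removing a low-rank interaction with Gaussian variables is the Hubbard–Stratonovich transform (see Koehler, Lee and Vuong, 2024). The new ingredients are the choice of direction and the joint accounting of $I$ and $J$. Similar square roots occur in bounds on a single large rectangle in a low-rank matrix (Lovett, 2016; Hunter et al., 2024), whereas we have to reproduce a whole distribution.

**Notations.** Logarithms are natural. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. For a joint law $P$ of $(X,Y)$, we write $P^\otimes=P_X\otimes P_Y$, and $P^W$ for the posterior given an observation $W$. The norm $\|\cdot\|_1$ on measures is twice the total variation distance.

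## 2 Softmax Attention and its Feature Dimension

**Attention head.** A *head* is a pair of compactly supported probability measures $\mu,\nu$ on $\mathbb R^d$, the laws of the queries and the keys. Its logits and attention weights are
$$
s(q,k)=\frac{q^\top k}{\sqrt d},\qquad A(q,k)=\frac{e^{s(q,k)}}{\int e^{s(q,k')}\,\nu(dk')}.
$$
Empirical measures give an arbitrary unmasked attention matrix. A general $\nu$ describes the long-context limit, as in the analysis of Nishikawa et al. (2025).

**Linear attention.** Feature maps $\Phi,\Psi:\mathbb R^d\to\mathbb R^M$, with $\Psi$ integrable and the denominator below nonzero, define
$$
\widehat A(q,k)=\frac{\Phi(q)^\top\Psi(k)}{\int\Phi(q)^\top\Psi(k')\,\nu(dk')},\qquad
\mathrm{err}=\tfrac12\,\mathbb E_{\mu\otimes\nu}\,|A-\widehat A|.
$$
For any values of norm at most one, the mean distance between the two attention outputs is at most $2\,\mathrm{err}$. Let $M(\varepsilon)$ be the least $M$ for which $\mathrm{err}\le\varepsilon$ is possible. Let $M_+(\varepsilon)\ge M(\varepsilon)$ be the least such $M$ with entrywise nonnegative features.

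**Statistics of a head.** Let $(X,Y)\sim P:=A\cdot(\mu\otimes\nu)$, so that $X$ is a query and $Y$ is a key drawn from its attention weights. We use
$$
I=I(X;Y),\qquad J=\mathbb E_P\,s-\mathbb E_{P^\otimes}\,s,\qquad N_\lambda=\sum_j\frac{\sigma_j}{\sigma_j+\lambda}\le d,
$$
where the $\sigma_j$ are the singular values of $d^{-1/2}\,\mathrm{Cov}(X)^{1/2}\mathrm{Cov}(Y)^{1/2}$. We call $J$ the *mean logit gap* and $N_\lambda$ the *DoF of the logits*. All three depend only on the attention weights, and not on the coordinates of the queries and keys. If $|s|\le R$ on the supports, then $I\le J\le2R$.

## 3 Optimal Feature Dimension for Arbitrary Inputs

We first state an information inequality that explains the square root. We then give the bounds on the feature dimension and describe the features.

### 3.1 Theoretical Background: Common Information of an Attention Head

Positive features represent $P$ as a mixture of product measures. The information cost of such a mixture is Wyner's common information,
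$$
C=\min\{I(X,Y;W):\ X\text{ and }Y\text{ are independent given }W\}.
$$
One always has $C\ge I$, and for general laws $C$ is not bounded by any function of $I$. Attention heads satisfy a reverse inequality.

**Theorem 1.** *Every finitely supported head satisfies*
$$
C\le\min\Big\{\sqrt{dJ},\ \sqrt{2dI\log(eJ/I)}\Big\},
$$
*where the second expression is zero if $I=0$. For every $d$, the constant in $C\le\sqrt{dJ}$ is optimal. Moreover, $M_+(\varepsilon)\le12\,\varepsilon^{-2}e^{4C/\varepsilon}$ for $\varepsilon\in(0,1/2]$.*

The proof is in Appendix B. Neither the size of the supports nor a bound on the logits appears in the statement.

### 3.2 Feature Dimension via Mutual Information and Degrees of Freedom

Theorem 1 controls an average cost, and converting it into a number of features loses a factor $1/\varepsilon$ in the exponent. Our main upper bound recovers the correct dependence on $\varepsilon$.

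**Theorem 2.** *Let $R\ge2$, $\varepsilon\in(0,1/2]$ and $\Lambda=\log(dR/\varepsilon)$. For every head with $|s|\le R$, the following hold.*

*(i)* $\displaystyle\ \log M_+(\varepsilon)\lesssim\sqrt{dI\Lambda/\varepsilon}+\Lambda\log(1/\varepsilon).$

*(ii) For every $\lambda>0$,*
$$
\log M_+(\varepsilon)\lesssim\sqrt{\frac{N_\lambda(I+\lambda N_\lambda)\Lambda}{\varepsilon}}+\frac{\lambda N_\lambda}{\varepsilon}+\Lambda\log\frac1\varepsilon.
$$

The proof is in Appendix C. To illustrate item (i), fix $\varepsilon$.

- If $R=\mathrm{poly}(d)$ and $I=O(\log d)$, then $\exp(O(\sqrt d\log d))$ features suffice, compared with $\exp(O(d\log d))$ from covering.
- For $L$ tokens with $d=O(\log L)$ and $R=\mathrm{polylog}(L)$, only $L^{o(1)}$ features are needed whenever $I=o(\log L/\log\log L)$.

In item (ii), the ambient dimension enters only through $\Lambda$.

**Optimality.** The next theorem places no restriction on the features.

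**Theorem 3.** *There is an absolute constant $d_0$ with the following property. Suppose that*
$$
d\ge d_0,\qquad R\ge d^2,\qquad 0<\varepsilon\le\tfrac18,\qquad 4\log R\le I_0/\varepsilon\le d\log R. \tag{1}
$$
*Then some finitely supported head in $\mathbb R^d$ has $|s|\le R$, $I\le I_0$ and $\log M(\varepsilon)\gtrsim\sqrt{dI_0\log R/\varepsilon}$.*

The proof is in Appendix D. If also $\varepsilon\ge1/d$, then $\Lambda\le2\log R$ and
$$
\Lambda\log(1/\varepsilon)\le2\sqrt d\log R\le\sqrt{dI_0\log R/\varepsilon}.
$$
The two bounds therefore match.

**Corollary 4 (square-root law).** *Assume (1) and $\varepsilon\ge1/d$. Taking suprema over heads in $\mathbb R^d$ with $|s|\le R$ and $I\le I_0$,*
$$
\sup\log M(\varepsilon)\ \asymp\ \sup\log M_+(\varepsilon)\ \asymp\ \sqrt{\frac{d\,I_0\log R}{\varepsilon}}.
$$

> **Summary.**
> - Attention entropies, two covariance matrices and a logit bound give a sufficient feature dimension for each head.
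> - For fixed $I$, the scale of the logits enters the leading term only through $\sqrt{\log R}$.
> - In the range of Corollary 4, positivity costs at most a constant factor in the worst-case exponent.

### 3.3 Construction of the Features

Standard positive random features correspond to observing $d^{-1/4}(X+Y)$ in standard Gaussian noise. The cross term of the likelihood cancels the logit, and the posterior is a product measure. We instead make a sequence of weak scalar observations, each adapted to the current posterior.

A *state* is a probability measure $P(x,y)=a(x)b(y)e^{S(x,y)}$ on a finite product set, with $a,b\ge0$. We call $S$ its *score*. The state has *rank at most $r$* if, on its support, $S$ is a sum of $r$ products $u_j(x)v_j(y)$, a function of $x$ and a function of $y$. A finitely supported head is a state of rank at most $d$. We define $I(P)$ and $J(P)$ as before, with $S$ in place of $s$.

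**Selection rule.** Fix $\delta\in(0,1/2]$ and a state of rank at most $r$ with $J>0$. Center $S$ in both variables under $P^\otimes$ and take the singular value decomposition
$$
\widetilde S(x,y)=\sum_j\sigma_j\varphi_j(x)\psi_j(y)\quad\text{in }L^2(P_X)\otimes L^2(P_Y). \tag{2}
$$
Retain the indices with $\sigma_j\ge\theta:=\delta J/(2r)$. Canonical correlation analysis gives orthonormal bases $(f_i)$ and $(g_i)$ of the two retained spans such that $\mathbb E_P[f_ig_j]=\rho_i\mathbf 1\{i=j\}$, with $\rho_i\in[0,1]$. Put $\omega_i=\mathbb E_{P^\otimes}[\widetilde Sf_ig_i]$. Select the index that maximizes $\rho_i\omega_i$, and write $f,g,\rho,\omega$ for its data.

Now observe $f(X)+g(Y)$ in strong noise. Per unit of information revealed, $I$ falls at rate at least $\rho$, and $\log J$ falls at rate at least of order $1/(r\rho)$. The product of these rates does not depend on $\rho$, which produces the square root.

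Algorithm 1 repeats this step. It also keeps a clock for each query and each key, so that no individual pair reveals too much.

> **Algorithm 1: One phase of localization**
>
> **Input:** a state $P$, a hidden pair $(X,Y)\sim P$, a budget $c$, a tolerance $\gamma$ and a step size $h$.
>
> Set $T_X\equiv0$ and $T_Y\equiv0$. While $J(P)>\gamma$, and at most $n=\lceil c/h^2\rceil$ times:
> 1. Select $f,g$ with $\delta=1/2$.
> 2. Observe $h(f(X)+g(Y))+Z$ with a fresh $Z\sim\mathcal N(0,1)$, and replace $P$ by the posterior.
> 3. Add $h^2f^2$ to $T_X$ and $h^2g^2$ to $T_Y$.
> 4. Ask whether $T_X(X)>c$, and then whether $T_Y(Y)>c$. Condition $P$ on each answer, and stop at the first "yes".
>
> **Return:** the transcript and the final state.

We concatenate $O(\log(1/\varepsilon))$ phases with doubling budgets. To generate a feature, we draw a transcript from a fixed reference distribution and replay the procedure. The two marginals of the resulting posterior, suitably weighted, are the query feature and the key feature. Each feature takes $\mathrm{poly}(d,R,1/\varepsilon)$ steps.

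## 4 Conclusion

We determined the worst-case feature dimension of softmax attention, up to a constant in the exponent, in terms of head dimension, mutual information, logit range and accuracy. Positive random features attain this dimension when their directions are chosen by canonical correlation analysis of successive posteriors.

**Limitations and future work.** The law is a minimax statement, and a particular head may need far fewer features. The bounds are shown to match only in the range of Corollary 4. We use separate query and key maps and fixed input distributions, so key distributions that vary with the query or the context are not covered. The constants are not optimized, and we have not tested the construction on trained models.

# Appendix

## A The Effect of One Observation

For a state, $\log(P/P^\otimes)-S$ is a function of $x$ plus a function of $y$. Since $P$ and $P^\otimes$ have the same marginals,
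$$
J(P)=\mathrm{KL}(P\|P^\otimes)+\mathrm{KL}(P^\otimes\|P)=\mathbb E_{x,x'\sim P_X}\mathrm{KL}\big(P(\cdot|x)\,\|\,P(\cdot|x')\big), \tag{3}
$$
where $x,x'$ are independent. Hence $I\le J$, and Pinsker's inequality gives $\|P-P^\otimes\|_1^2\le J$. For any observation $W$, the chain rule gives
$$
\mathbb E\,I(P^W)=I(P)+I(X,Y;W)-I(X;W)-I(Y;W). \tag{4}
$$

**Lemma 5.** *Let $U$ be a function of $X$ alone or of $Y$ alone, and let $p_u=\Pr(U=u)$. Then $P^U$ is a state with the same score, $\mathbb E\,I(P^U)\le I(P)$, and $J(P^U)\le J(P)/p_U^2$.*

*Proof.* By symmetry, let $U$ be a function of $X$. Conditioning changes only the factor $a(x)$. Since $I(X,Y;U)=I(X;U)$, the first inequality follows from (4). The second follows from the last expression in (3), whose integrand is nonnegative. ∎

**Lemma 6.** *Let $P$ be a state of rank at most $r$ with $J>0$ and $|S|\le R$ on its support, where $R\ge1$. Let $f,g,\rho$ come from the selection rule, and let $B\ge8rR/(\delta J)$. Then $|f|,|g|\le B$ and $\rho\ge1/B$.*

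*For $0<h\le1/B$, let $W=h(f(X)+g(Y))+Z$ with independent $Z\sim\mathcal N(0,1)$. Then $P^W$ is a state of rank at most $r$ with score $S-h^2fg$, and*
$$
\begin{aligned}
I(X,Y;W)&=h^2(1+\rho)+O(h^3B^3),\\
\mathbb E\,I(P^W)&\le I-h^2\rho(1+\rho)+O(h^3B^3),\\
\mathbb E\,J(P^W)&\le J-h^2\Big(\rho+(1-\delta)\frac{(1+\rho)^2J}{r\rho}\Big)+O(Rh^3B^3).
\end{aligned}
$$

*Proof.* **The selected pair.** We have $J=\mathbb E_P\widetilde S$. The discarded terms of (2) contribute at most $r\theta$, and the retained terms contribute $\sum_i\rho_i\omega_i$. Therefore
$$
\rho\omega\ge J/r-\theta\ge J/(2r). \tag{5}
$$
Centering is an orthogonal projection, so $\omega\le\|\widetilde S\|_{L^2(P^\otimes)}\le R$. Thus $\rho\ge J/(2rR)\ge1/B$.

Since $|\widetilde S|\le4R$, we have $\sum_j\sigma_j^2\varphi_j(x)^2\le16R^2$ for each $x$. The function $f$ is a combination of the retained $\varphi_j$ with a unit coefficient vector, so $|f|\le4R/\theta\le B$. The same holds for $g$. In particular, $B\ge1$.

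Let $\xi=f+g$, $\xi_X=\mathbb E[\xi|X]$ and $\xi_Y=\mathbb E[\xi|Y]$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=2(1+\rho)$. Also $\mathbb E[f\xi]=\mathbb E[g\xi]=1+\rho$, so
$$
\mathbb E\xi_X^2\ge(1+\rho)^2,\qquad\mathbb E\xi_Y^2\ge(1+\rho)^2. \tag{6}
$$
Define
$$
Q=\mathbb E_{P^\otimes}[\widetilde S\,\xi_X\xi_Y]=\sum_j\sigma_j\,\mathbb E_P[\varphi_j\xi]\,\mathbb E_P[\psi_j\xi].
$$
The function $\xi$ is orthogonal to every unselected $f_i$ and $g_i$, so the retained terms contribute exactly $(1+\rho)^2\omega$. By Bessel's inequality, the discarded terms contribute at least $-\theta\,\mathbb E\xi^2\ge-4\theta\ge-\theta(1+\rho)^2/\rho$. Together with (5), this gives
$$
Q\ge\frac{(1+\rho)^2}{\rho}\Big(\frac Jr-2\theta\Big)=(1-\delta)\frac{(1+\rho)^2J}{r\rho}. \tag{7}
$$

**The posterior.** Relative to $\mathcal N(0,1)$, the likelihood of $W=w$ is $\mathcal L_w=\exp(hw\xi-h^2\xi^2/2)$. Its only factor that involves both variables is $e^{-h^2fg}$, so the new score is $S-h^2fg$. Since $f$ lies in the span of the $\varphi_j$, the rank remains at most $r$.

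Write $O^*(t)$ for a quantity bounded by $Kte^{K|w|}$ with $K$ absolute. Since $|h\xi|\le2$, its expectation at $w=W$ is $O(t)$. Taylor's theorem gives $\mathcal L_w=1+hw\xi+O^*(h^2B^2)$. Also $\mathbb E_P\mathcal L_w=1+O^*(h^2B^2)$ and $\mathbb E_P\mathcal L_w\ge e^{-2|w|-2}$. Hence
$$
P^w/P=1+hw\xi+O^*(h^2B^2). \tag{8}
$$
The same expansion holds for the marginals, with $\xi_X$ or $\xi_Y$ in place of $\xi$.

For all $z\ge0$ we have $z\log z-z+1=\frac12(z-1)^2+O(|z-1|^3)$. Using (8) and $\mathbb EW^2=1+O(h^2)$, we obtain
$$
I(X,Y;W)=\tfrac{h^2}2\mathbb E\xi^2+O(h^3B^3),\qquad I(X;W)=\tfrac{h^2}2\mathbb E\xi_X^2+O(h^3B^3),
$$
and likewise for $Y$. The first two estimates of the lemma now follow from (4) and (6).

For the third, put $S'=\widetilde S-h^2fg$, so that $J(P^w)=\mathbb E_{P^w}S'-\mathbb E_{(P^w)^\otimes}S'$. The first term averages over $W$ to $\mathbb E_PS'=J-h^2\rho$. The function $S'$ is centered in both variables and bounded by $4R+1$. The second term therefore equals
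$$
\mathbb E_{P^\otimes}\Big[S'\Big(\frac{P^w_X}{P_X}-1\Big)\Big(\frac{P^w_Y}{P_Y}-1\Big)\Big]=h^2w^2\big(Q-h^2(1+\rho)^2\big)+O^*(Rh^3B^3).
$$
Since $|Q|\le4R$, it averages to $h^2Q+O(Rh^3B^3)$. Now apply (7). ∎

The last lemma of this section deals with the normalization in linear attention.

**Lemma 7.** *Let $P$ be the joint law of a finitely supported head. If $\widehat P=\sum_{m\le M}a_m\otimes b_m$ with $a_m,b_m\ge0$ and $\|P-\widehat P\|_1<\varepsilon$, then $M_+(\varepsilon)\le M+1$.*

*Proof.* Add a small multiple of $\mu\otimes\nu$ as one more term. This makes $\widehat P_X$ positive and preserves the strict inequality. Take $\Phi_m=a_m/\mu$ and $\Psi_m=b_m/\nu$. The measure $\widehat A\cdot(\mu\otimes\nu)$ equals $\mu(x)\widehat P(x,y)/\widehat P_X(x)$, and its distance from $\widehat P$ is $\|\mu-\widehat P_X\|_1\le\|P-\widehat P\|_1$. Hence $2\,\mathrm{err}\le2\|P-\widehat P\|_1$. ∎

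## B Proof of Theorem 1

Fix the finite sets $\mathcal X,\mathcal Y$, and let $H$ denote entropy. The function $H(P)-C(P)$ is the largest average entropy of a decomposition of $P$ into product measures, so it is concave. By Jensen's inequality, every observation $W$ satisfies
$$
C(P)\le I(X,Y;W)+\mathbb E\,C(P^W). \tag{9}
$$
It follows that $C$ is upper semicontinuous. Indeed, if $P_n\to P$, we can write $P_n=(1-t_n)P+t_nP_n'$ with probability measures $P_n'$ and $t_n\to0$. Applying (9) to the mixture label gives $C(P_n)\le H(t_n,1-t_n)+C(P)+t_n\log|\mathcal X|$.

Fix $\delta\in(0,1/2]$ and $\eta>0$, and put $d'=d/(1-\delta)$. Let $G(I,J)$ be either $\sqrt{d'J}$ or $\sqrt{2d'I\log(eJ/I)}$. On $\{0\le I\le J\}$, both functions are continuous, concave and nondecreasing in each variable. We show that
$$
F(P):=C(P)-G(I(P),J(P))-\eta J(P)\le0
$$
for all states of rank at most $d$. Letting $\eta,\delta\to0$ then proves the inequality.

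**A positive supremum is attained.** Suppose that $F(P_n)\to\sup F>0$. Since $C\le\log|\mathcal X|$, the numbers $J(P_n)$ are bounded. Pass to a subsequence with $P_n\to P$. By (3) and lower semicontinuity of KL divergence, $\mathrm{KL}(P^\otimes\|P)<\infty$, so the support of $P$ is a rectangle.

Fix $(x_0,y_0)$ in this rectangle. On the rectangle, the matrices
$$
\log\frac{P_n(x,y)P_n(x_0,y_0)}{P_n(x,y_0)P_n(x_0,y)}
$$
are defined for large $n$, have rank at most $d$, and converge. Thus $P$ is a state of rank at most $d$. Since $I$ is continuous, $J$ is lower semicontinuous and $C$ is upper semicontinuous, $P$ maximizes $F$. As $C(P)>0$, we have $I,J>0$.

**One observation increases $F$.** Apply Lemma 6 at $P$ with $r=d$ and let $h\to0$. Put $t=\rho/(1+\rho)$. Per unit of the cost $h^2(1+\rho)$, the expected decrease of $I$ is at least $t-o(1)$, and that of $J$ is at least $t+J/(d't)-o(1)$. We claim that
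$$
t\,\partial_IG+\Big(t+\frac J{d't}\Big)\partial_JG\ge1. \tag{10}
$$
For $G=\sqrt{d'J}$, this is the inequality of arithmetic and geometric means. For the other choice, put $\ell=\log(J/I)\ge0$. Then $\partial_IG=d'\ell/G$ and $\partial_JG=d'e^{-\ell}/G$, so the left side of (10) is
$$
\frac{d'}G\Big((\ell+e^{-\ell})t+\frac I{d't}\Big)\ge\sqrt{\frac{2(\ell+e^{-\ell})}{1+\ell}}\ge1.
$$
The last step uses $\ell+e^{-\ell}\ge\max\{1,\ell\}$.

By concavity and (10), the expected value of $G$ decreases by at least $I(X,Y;W)-o(h^2)$. The expected value of $J$ decreases by at least $h^2\rho-o(h^2)$. With (9), we get
$$
\mathbb E\,F(P^W)\ge F(P)+\eta\rho h^2-o(h^2),
$$
which contradicts maximality.

**Sharpness.** Let $d=1$, and let $\mu=\nu$ be uniform on $\{\pm\sqrt\beta\}$. Then $X,Y$ are symmetric bits with correlation $\rho=\tanh\beta$, and $J=\beta\rho$. With $h_2$ the binary entropy, Wyner (1975) showed that
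$$
C=\log2+h_2\Big(\frac{1-\rho}2\Big)-2h_2\Big(\frac{1-\sqrt\rho}2\Big)=\rho+O(\rho^2).
$$
Thus $C/\sqrt J\to1$ as $\beta\to0$. Both $C$ and $J$ are additive over independent coordinates, which gives sharpness for every $d$.

**Number of features.** We use the standard soft-covering argument (Wyner, 1975; Cuff, 2013). The case $C=0$ is immediate. Otherwise, take an optimal $W$ and put $\mathcal L_w=P^w/P$ and $c=1+4C/\varepsilon$. When $w$ and $(x,y)$ are drawn independently, $C=\mathbb E[\mathcal L\log\mathcal L-\mathcal L+1]$, and the integrand is nonnegative. Hence $\mathbb E[\mathcal L;\mathcal L>e^c]\le C/(c-1)=\varepsilon/4$.

Let $\widehat P$ be the average of $M$ independent copies of $P^W$. Bounding the part with $\mathcal L\le e^c$ by its variance gives $\mathbb E\|P-\widehat P\|_1\le\sqrt{e^c/M}+\varepsilon/2$. This is less than $\varepsilon$ for $M=\lceil11\varepsilon^{-2}e^{4C/\varepsilon}\rceil$, and Lemma 7 applies. ∎

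## C Proof of Theorem 2

We first analyze one phase. All choices in the selection rule are made by a fixed measurable convention.

**Lemma 8.** *Let $r,R,c\ge1$, $\gamma\in(0,1/2]$ and $\Lambda'=\log(rRc/\gamma)$. There are a step size $h$ and a probability measure $\tau$ on transcripts, depending only on these parameters, with the following property. If $P$ is a state of rank at most $r$ with score bounded by $R$, and $W$ is the transcript of Algorithm 1, then:*

*(a) $P^W$ has rank at most $r$ and score bounded by $R+c+1$;*

*(b) $\mathbb E\,I(P^W)\le I(P)$;*

*(c) $\Pr(J(P^W)>\gamma)\lesssim\sqrt{rI(P)\Lambda'}/c$;*

*(d) for each $(x,y)$ in the support of $P$, the density $\mathcal L_w(x,y)$ of $W$ given $(x,y)$, relative to $\tau$, satisfies $\log\mathbb E_\tau\mathcal L_w(x,y)^2\lesssim c+\Lambda'$.*

*Proof.* Set $R'=R+c+1$, $B=16rR'/\gamma$ and $h=\kappa B^{-4}$, where $\kappa$ is a small absolute constant. Then $\log(2n+1)\lesssim\Lambda'$.

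Before each step, both clocks are at most $c$ on the current support. The accumulated change of the score is at most $\sum h^2|fg|\le(T_X+T_Y)/2$. By induction, Lemma 6 applies with $R'$ and $B$, and each step adds at most $h^2B^2\le1$ to each clock. The clocks thus never exceed $c+1$, which proves (a).

While $J>\gamma$, the error terms in Lemma 6 satisfy $h^3B^3\le\kappa h^2\rho$ and $R'h^3B^3\le\kappa h^2J/(r\rho)$. For small $\kappa$, each Gaussian observation therefore gives, conditionally on the past,
$$
\mathbb E\,I_{\rm new}\le I-\frac{h^2\rho}2,\qquad\mathbb E\,J_{\rm new}\le J\Big(1-\frac{h^2}{4r\rho}\Big). \tag{11}
$$
By Lemma 5, the answers in step 4 do not increase $I$ in expectation. This proves (b). Summing over the steps taken, it also gives
$$
\mathbb E\sum_kh^2\rho_k\le2I(P). \tag{12}
$$

Next consider $V=\log(1+J/\gamma)\ge0$, which is initially at most $\log(1+2R/\gamma)$. By (11), concavity and $J>\gamma$, each Gaussian observation decreases $V$ by at least $h^2/(8r\rho)$ in expectation. By Lemma 5, an answer of conditional probability $p$ increases $V$ by at most $2\log(1/p)$.

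Pad the answers with "no" to length $2n$. This string contains at most one "yes", so its entropy is at most $\log(2n+1)$. Since conditioning reduces entropy, $\mathbb E\sum\log(1/p)\le\log(2n+1)$. Consequently,
$$
\mathbb E\sum_k\frac{h^2}{\rho_k}\le8r\big(\log(1+2R/\gamma)+2\log(2n+1)\big)\lesssim r\Lambda'. \tag{13}
$$

Let $T$ be $h^2$ times the number of steps. The Cauchy–Schwarz inequality, (12) and (13) give $\mathbb ET\lesssim\sqrt{rI(P)\Lambda'}$. At every step, $f(X)$ and $g(Y)$ have conditional second moment one, so the final clocks satisfy $\mathbb ET_X(X)=\mathbb ET_Y(Y)=\mathbb ET$. If the phase ends with $J>\gamma$, one of $T$, $T_X(X)$ and $T_Y(Y)$ is at least $c$. Markov's inequality proves (c).

For (d), record the transcript as $(w_1,\dots,w_n,\ell)$. Here $\ell\in\{0,\dots,2n\}$ is the position of the "yes", or zero if there is none, and unused $w_k$ are independent standard normals. Let $\tau$ make the $w_k$ standard normal and $\ell$ uniform, all independent. Given $(x,y)$ and $w_1,\dots,w_n$, the label has a determined value $\ell^*$. Hence
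$$
\mathcal L_w(x,y)=(2n+1)\,\mathbf 1\{\ell=\ell^*\}\exp\sum_k\big(t_kw_k-t_k^2/2\big),
$$
where $t_k=h(f_k(x)+g_k(y))$ until the phase stops and $t_k=0$ afterwards. Each $t_k$ depends only on $x,y,w_1,\dots,w_{k-1}$, and $\sum_kt_k^2\le4(c+1)$. Since $\exp\sum_k(2t_kw_k-2t_k^2)$ has mean one under $\tau$, we get $\mathbb E_\tau\mathcal L_w^2\le(2n+1)e^{4(c+1)}$. ∎

Item (i) of Theorem 2 follows from item (ii) by letting $\lambda\to0$. We prove (ii), first for finite supports.

**Step 1: removing the small singular values.** For the initial state, the singular values in (2) are those that define $N_\lambda$. Put
$$
r=\#\{j:\sigma_j>\lambda\}\le2N_\lambda,\qquad\zeta=\sum_{\sigma_j\le\lambda}\sigma_j\le2\lambda N_\lambda.
$$
Let $u=(\sqrt{\sigma_j}\varphi_j)_{\sigma_j\le\lambda}$ and $v=(\sqrt{\sigma_j}\psi_j)_{\sigma_j\le\lambda}$, so that $\mathbb E\|u\|^2=\mathbb E\|v\|^2=\zeta$.

Set $c_0=20\zeta/\varepsilon$, and let $P'$ be $P$ conditioned on $\|u(X)\|^2\le c_0$ and $\|v(Y)\|^2\le c_0$. This rectangle has probability at least $1-\varepsilon/10$, so $\|P-P'\|_1\le\varepsilon/5$. Two applications of Lemma 5 give $I(P')\le2I$.

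Draw $(X,Y)\sim P'$ and observe $W_0=u(X)+v(Y)+Z$, with $Z$ a standard Gaussian vector. The posterior $P_0$ has score $\widetilde S-u^\top v$, which has rank at most $r$ and is bounded by $4R+c_0$. Relative to the standard Gaussian, the likelihood has second moment $e^{\|u+v\|^2}\le e^{4c_0}$. Moreover, $I(X,Y;W_0)\le\frac12\mathbb E_{P'}\|u+v\|^2\le4\zeta$. By (4),
$$
\mathbb E\,I(P_0)\le\bar I:=8(I+\lambda N_\lambda).
$$

**Step 2: phases with doubling budgets.** Let $\gamma=(\varepsilon/10)^2$ and $m=\lceil\log_4(10/\varepsilon)\rceil$. If $r=0$, then $P_0$ is a product measure and we set $P_m=P_0$. Otherwise, run $m$ phases with budgets
$$
c_k=1+K\,2^k\sqrt{r\bar I\Lambda}\qquad(k=1,\dots,m),
$$
where $K\ge e$ is an absolute constant chosen below. Let $P_k$ be the state after phase $k$.

By Lemma 8(a), the score entering phase $k$ is bounded by $4R+c_0+\sum_{1\le i<k}(c_i+1)$. We have $r\le d$, $I\le2R$ and $\lambda N_\lambda\le\sum_j\sigma_j\le\sqrt dR$. It follows that $\Lambda'\lesssim\Lambda\log K$ in every phase.

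Let $p_k=\Pr(J(P_k)>\gamma)$. A state with $J\le\gamma$ is never changed again, and $\mathbb E\,I(P_k)\le\bar I$ by Lemma 8(b). For $K$ large enough, Lemma 8(c) and the Cauchy–Schwarz inequality give
$$
p_k\le2^{-k-1}\,\mathbb E\Big[\mathbf 1\{J(P_{k-1})>\gamma\}\sqrt{I(P_{k-1})/\bar I}\Big]\le2^{-k-1}\sqrt{p_{k-1}}.
$$
By induction, $p_k\le4^{-k}$. Pinsker's inequality then yields
$$
\mathbb E\|P_m-P_m^\otimes\|_1\le\sqrt\gamma+2p_m\le3\varepsilon/10. \tag{14}
$$

**Step 3: sampling the features.** Now let $\tau$ be the product of the reference measures of Steps 1 and 2, and let $\mathcal L_w$ be the likelihood of the full transcript. The bounds on conditional second moments multiply. Thus $\mathbb E_\tau\mathcal L_w=1$ and $\mathbb E_\tau\mathcal L_w^2\le e^\Gamma$ on the support of $P'$, where
$$
\Gamma\lesssim\frac{\lambda N_\lambda}\varepsilon+\sqrt{\frac{N_\lambda\bar I\Lambda}\varepsilon}+\Lambda\log\frac1\varepsilon.
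$$
Put $z_w=\mathbb E_{P'}\mathcal L_w$. The transcript has law $z_w\tau(dw)$, and its posterior is $P^w=\mathcal L_wP'/z_w$. Draw $w^{(1)},\dots,w^{(M)}$ independently from $\tau$ and define
$$
\widehat P=\frac1M\sum_{i=1}^Mz_{w^{(i)}}\big(P^{w^{(i)}}\big)^\otimes,
$$
omitting terms with $z_w=0$. The measure $\frac1M\sum_i\mathcal L_{w^{(i)}}P'$ has expected distance at most $\sqrt{e^\Gamma/M}$ from $P'$. By (14), its expected distance from $\widehat P$ is at most $3\varepsilon/10$. For $M=\lceil100e^\Gamma/\varepsilon^2\rceil$, we conclude that
$$
\mathbb E\|P-\widehat P\|_1\le\frac\varepsilon5+\frac\varepsilon{10}+\frac{3\varepsilon}{10}<\varepsilon.
$$
Lemma 7 proves (ii) for finite supports.

**Step 4: compact supports.** Round the queries and keys to finite nets in their supports, so that every logit changes by at most $\eta$. The bound $R$ is preserved, and $A$ changes by a factor between $e^{-2\eta}$ and $e^{2\eta}$. Hence $I$ and $N_\lambda$ of the rounded head converge to their original values as $\eta\to0$. Apply the finite case with error $\varepsilon/2$ and compose the features with the rounding maps. The error is at most $\varepsilon/2+e^{2\eta}-1$, which is at most $\varepsilon$ for small $\eta$. ∎

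## D Proof of Theorem 3

In the hard head, a query attends to the keys that satisfy several point–hyperplane incidences with it. Level sets of the inner product are a familiar source of matrices without large rectangles (see Hunter et al., 2024, Construction 3), and estimate (15) below is a version of Lindsey's lemma.

**Parameters.** Let $t=I_0/(\varepsilon\log R)\in[4,d]$, and set
$$
n=\lceil t/4000\rceil,\quad D=\lfloor\sqrt{d/n}\rfloor-1,\quad p=\lfloor R^{1/10}\rfloor,\quad B=Dp^2,\quad\beta=\log(100n).
$$
For large $d_0$, we have $n\le\min\{t/4,d/2000\}$, $D\ge40$ and $p\ge2$. Since $R\ge d^2$, we also have $B\le R^{1/2}$ and $\beta nB^2\le\log(100d)R^{9/10}\le R$.

**The head.** Hard queries are indexed by $x=(x_1,\dots,x_n)$ with $x_j\in\{0,\dots,p-1\}^D$. Keys are indexed by $(y,b)$, where $y$ has the same range as $x$ and $b\in\{0,\dots,B-1\}^n$. The logit is
$$
s(x;y,b)=-\beta\sum_{j=1}^n(x_j^\top y_j-b_j)^2=-\beta\sum_{j=1}^n\big\langle(x_j,1)^{\otimes2},(y_j,-b_j)^{\otimes2}\big\rangle.
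$$
This is an inner product in dimension $n(D+1)^2\le d$, and $|s|\le\beta nB^2\le R$. Let $\nu$ be uniform. Let $\mu$ draw a uniform hard query with probability $8\varepsilon$, and the zero vector otherwise.

For each $x$ and $y$, exactly one $b$ gives $s=0$. Moreover,
$$
1\le\sum_be^{s(x;y,b)}\le(1+3e^{-\beta})^n\le1+\tfrac1{16}.
$$
Each hard row $A_x=A(x,\cdot)$ therefore satisfies $A_x\le B^n$ and puts mass at most $1/16$ on $\{s\ne0\}$. The zero query attends uniformly, so
$$
I\le\mathbb E_{q\sim\mu}\mathrm{KL}(A_q\nu\,\|\,\nu)\le8\varepsilon n\log B\le I_0.
$$

**A Fourier estimate.** Define
$$
\chi_x(y,b)=\exp\Big(\frac{2\pi\mathrm i}p\sum_j(x_j^\top y_j-b_j)\Big),
$$
which equals one wherever $s=0$. For any function $\psi$ of the key, $\mathbb E_\nu[\psi\chi_x]$ is the Fourier coefficient at $x$ of a function on $\mathbb Z_p^{nD}$ whose $L^2$ norm is at most $\|\psi\|_{L^2(\nu)}$. For uniform $x$, Parseval's identity gives
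$$
\mathbb E_x\big|\mathbb E_\nu[\psi\chi_x]\big|\le p^{-nD/2}\|\psi\|_{L^2(\nu)}. \tag{15}
$$

**The rank bound.** Suppose that $M$ features achieve error at most $\varepsilon$. Then $\mathbb E_x\|A_x-\widehat A_x\|_{L^1(\nu)}\le1/4$ over the hard queries. The set $\mathcal G$ of hard queries for which this norm is at most $1/2$ contains at least half of them.

The rows $\widehat A_x$ lie in a subspace of $L^1(\nu)$ of dimension at most $M$. By Auerbach's lemma, this subspace has a basis $(\psi_m)$ of unit vectors whose coordinate functionals have norm one. For $x\in\mathcal G$, we can thus write $\widehat A_x=\sum_ma_m(x)\psi_m$ with $|a_m(x)|\le2$.

Let $E$ be the set of keys where $\sum_m|\psi_m|\le8MB^n$. Markov's inequality gives $\nu(E^c)\le1/(8B^n)$, so each hard row $A_x$ has mass at most $1/8$ outside $E$. For $x\in\mathcal G$,
$$
\operatorname{Re}\mathbb E_\nu[\widehat A_x\chi_x\mathbf 1_E]\ge1-\frac18-\frac2{16}-\frac12=\frac14.
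$$
On the other hand, $\|\psi_m\mathbf 1_E\|_{L^2(\nu)}^2\le8MB^n$. Averaging over $x$ and applying (15) to each $\psi_m\mathbf 1_E$ gives
$$
\frac18\le2M\sqrt{8MB^n}\,p^{-nD/2},\qquad\text{that is,}\qquad M^3\ge\frac{p^{nD}}{2048\,B^n}.
$$
Since $p\ge2$ and $D\ge40$, we have $2048B^n\le p^{n(13+\log_2D)}\le p^{nD/2}$. Therefore
$$
\log M\ge\frac{nD\log p}6\gtrsim\sqrt{td}\,\log R=\sqrt{\frac{dI_0\log R}\varepsilon}.\qquad∎
$$
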